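# The Direct Method for Analytic Boundary Value Control Problems Converges for Almost Every Boundary Value

Claude

*Autonomous unpublished manuscript*

**Summary.** – *We study a control process on $[0,1]$, with controls in a ball of $L^r$, under $k$ conditions $l(x,u)=w$ of multipoint and integral type. The data are analytic in the state and satisfy integrable growth bounds; they need only be measurable in time and continuous in the control. We prove that, for almost every $w\in\mathbf R^k$, each solution is a limit of exact solutions whose controls lie in the finite dimensional spaces generated by a given basis. (Controls converge in $L^r$, or in $L^1$ if $r=\infty$.) For these $w$ the direct method converges to the infimum of every continuous cost, without any assumption of uniqueness, normality, controllability or convexity. The proof rests on a substitute for Sard's theorem: almost every value taken by an analytic map from a convex set of any dimension into $\mathbf R^k$ is taken at a regular point. This follows from a Nikodym type inequality, by which the boundary points of an open set that are tips of polynomial cusps form a null set.*

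## 1. – Introduction.

We consider the control process

$$\dot x(t)=f(t,x(t),u(t))\qquad\text{for a.a. }t\in[0,1],\tag{1}$$

with $x(t)\in\mathbf R^n$, under the boundary condition

$$l(x,u):=\int_0^1L(t,x(t),u(t))\,dt+b\big(x(t_1),\dots,x(t_q)\big)=w\in\mathbf R^k.\tag{2}$$

The times $t_i\in[0,1]$ are fixed and $b:\mathbf R^{nq}\to\mathbf R^k$ is real analytic. The controls range over the closed ball $U_M$ of $L^r([0,1],\mathbf R^m)$ with centre $0$ and radius $M>0$, where $1\le r\le\infty$.

If $r<\infty$ we put $\bar r=r$ and $B=\mathbf R^m$. If $r=\infty$ we put $\bar r=1$ and $B=\{u\in\mathbf R^m:|u|\le M\}$. The set $U_M$ always carries the topology of the $L^{\bar r}$ norm, written $\|\cdot\|$. On $g=(f,L)$ we make the following assumptions.

$(g_1)$ The map $g$ is measurable in $t$ and continuous in $(x,u)\in\mathbf R^n\times B$.

$(g_2)$ There are $\alpha\in L^1$ and $c\ge0$ such that $|f(t,x,u)|\le\alpha(t)(1+|x|)+c|u|^{\bar r}$.

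$(g_3)$ Every closed ball $Q\subset\mathbf R^n$ has a neighbourhood in $\mathbf C^n$ to which $g(t,\cdot,u)$ extends holomorphically for a.a. $t$ and all $u\in B$. On this neighbourhood $|g|\le\alpha_Q(t)+c_Q|u|^{\bar r}$, with $\alpha_Q\in L^1$ and $c_Q\ge0$.

Let $U_1\subset U_2\subset\cdots$ be finite dimensional spaces of controls such that $\bigcup_p(U_p\cap U_M)$ is dense in $U_M$. We call this a *Ritz sequence*. The spans of the first $p$ elements of any Schauder basis of $C([0,1],\mathbf R^m)$ are an example. Let $S(w)$ be the set of solutions $(x,u)$ of (1)-(2) with $u\in U_M$, and let $S_p(w)$ be the set of those which also have $u\in U_p$. For a continuous cost $C(x,u)$ put

$$I(w)=\inf_{S(w)}C,\qquad I_p(w)=\inf_{S_p(w)}C,\qquad\inf\emptyset=+\infty.$$

The direct method computes $I_p(w)$ in place of $I(w)$. Its justification is the following

**Approximation Problem (AP).** Decide whether $\bigcup_pS_p(w)$ is dense in $S(w)$, so that $I_p(w)\to I(w)$.

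The difficulty is that (2) has to hold exactly. Nistri [17, Section 3] solved (AP) for $r<\infty$ under a priori bounds, a degree condition and a uniqueness hypothesis (A). He pointed out that (A) is restrictive, and proposed that in its absence one should minimize only over the stable finite dimensional solutions and their limits. We show that, under $(g_1)$-$(g_3)$, all three hypotheses can be dropped for almost every $w$. Outside one null set, which depends neither on the cost nor on the Ritz sequence, every solution is a limit of finite dimensional solutions detected by a nonzero degree. A particular prescribed $w$ may still be exceptional.

The usual way to exclude a gap between two classes of controls is to assume that the minimizers are normal, as in Warga [21] and Palladino and Vinter [19]. Sard's theorem does not supply this assumption for almost all $w$. It fails in infinite dimension (Kupka [11]), even for cubic polynomials, and it fails for endpoint maps of smooth systems [13]. For polynomial maps it has been recovered on sets which are very well approximated by finite dimensional spaces [12].

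Without normality, the results known to us are topological and concern fixed endpoints. Under bracket conditions, interior points of the attainable set are reached stably by simple controls [8], and the value function of an affine problem with quadratic cost is continuous on an open dense subset of that interior [4]. These results do not bound the measure of what remains.

Our substitute for Sard's theorem says that an analytic map takes almost every one of its values at *some* regular point. This is false for $C^\infty$ maps: Bates [5] constructed $C^\infty$ maps of rank at most one from Banach spaces onto the plane. We reduce the analytic statement to a question of Nikodym type about the tips of polynomial cusps.

To answer that question we use Alesker's quaternionic Monge–Ampère operator [1]. Its use in problems of Kakeya type is due to OpenAI [18], where the Kakeya maximal inequality for tubes of width $\delta$ is proved in every dimension with the loss of a power of $\log(1/\delta)$. (We follow the accounts of that work in [9] and [14].) No unbounded loss can be afforded here, so we prove from the beginning an inequality whose constant stays bounded on polynomial cusps. No Kakeya estimate is assumed.

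Section 2 contains this inequality and the theorem on cusps (Theorem 1). Section 3 contains the substitute for Sard's theorem (Theorem 2). In Section 4 we solve (AP) for almost every $w$ (Theorem 3), and show that for $r=\infty$ and integral costs there is almost everywhere no relaxation gap (Theorem 4). Section 5 gives examples.

We write $(C)^n$ for $C([0,1],\mathbf R^n)$, meas for Lebesgue measure, and $B(w,s)$ for the open Euclidean ball. A null set is a subset of a set of measure zero.

## 2. – A Nikodym type inequality and polynomial cusps.

Fix $N\ge1$. We write points of $\mathbf R^3=\mathbf R\times\mathbf C$ as $\xi=(\xi',\xi'')$ and put $e=(1,0)$. Let $Y=(\mathbf R^3)^N$. For $y=(y_1,\dots,y_N)\in Y$ let $y'=(y_1',\dots,y_N')\in\mathbf R^N$. Define

$$\Theta:\mathbf C^{2N}\to Y,\qquad\Theta(z)_i=(\operatorname{Re}z_{2i-1},\,z_{2i}),$$

and let $J$ be the block diagonal matrix with $N$ blocks $\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

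DEFINITION. – A continuous function $\phi:Y\to\mathbf R$ is *q-psh* if, for all $y\in Y$ and $z\in\mathbf C^{2N}$, the function

$$(\zeta_1,\zeta_2)\mapsto\phi\big(y+\Theta(\zeta_1z+\zeta_2J\bar z)\big)\tag{3}$$

is subharmonic on $\mathbf C^2=\mathbf R^4$.

This says that $\phi\circ\Theta$ is plurisubharmonic in the quaternionic sense of [1]. The property is local, and it is preserved by translations, finite maxima and positive linear combinations.

At a point where $\phi$ has a second order Taylor expansion, put

$$H=\Big(\frac{\partial^2(\phi\circ\Theta)}{\partial z_a\partial\bar z_b}\Big)_{a,b},\qquad\mathcal H\phi=4\,(H+J^TH^TJ).$$

The matrix $\mathcal H\phi$ is Hermitian, and the Laplacian of (3) at the origin is $z^T(\mathcal H\phi)\bar z$. Hence a q-psh function satisfies $\mathcal H\phi\ge0$ at every such point, and a $C^2$ function with $\mathcal H\phi\ge0$ is q-psh. Also $\mathcal H\phi\ge0$ whenever the real Hessian $D^2\phi$ is nonnegative.

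The matrix $(\mathcal H\phi)J=4\,(HJ-(HJ)^T)$ is skew-symmetric, so we may define

$$\mathcal D\phi=\operatorname{Pf}\big((\mathcal H\phi)J\big)/\operatorname{Pf}(J),$$

where Pf is the Pfaffian. This is the quaternionic Monge–Ampère operator in the form of [2]. The next three lemmas adapt known facts from [1], [2] and from the theory of Bedford and Taylor [6], [7]. We prove the versions that we need.

LEMMA 1. – The following statements hold.

(α) If $\phi$ is q-psh, $y\in Y$ and $v\in\mathbf R^N$, then $\xi\mapsto\phi(y_1+v_1\xi,\dots,y_N+v_N\xi)$ is subharmonic on $\mathbf R^3$. In particular $\Delta\phi\ge0$ on $Y$.

(β) If $\mathcal H\phi\ge0$ at a point, then $\mathcal D\phi=(\det\mathcal H\phi)^{1/2}$ there. Thus $0\le\mathcal H\phi\le\mathcal H\psi$ implies $0\le\mathcal D\phi\le\mathcal D\psi$.

(γ) If $\phi(y)=\sum_i\phi_i(y_i)$ with each $\phi_i$ smooth and subharmonic on $\mathbf R^3$, then $\phi$ is q-psh and $\mathcal D\phi=\prod_i\Delta\phi_i(y_i)$.

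(δ) If $\phi,\psi\in C^{1,1}_{\rm loc}(Y)$ agree outside a compact set, then $\int_Y(\mathcal D\psi-\mathcal D\phi)=0$.

PROOF. – (α) Take $z=(v_1,0,\dots,v_N,0)$. Then $\Theta(\zeta_1z+\zeta_2J\bar z)_i=v_i(\operatorname{Re}\zeta_1,\zeta_2)$, which gives the first assertion. The second follows by letting $v$ run through the coordinate vectors.

(β) We have $(\mathcal D\phi)^2=\det\mathcal H\phi$. The real Hessians for which $\mathcal H\phi>0$ form a convex set. It contains the Hessian of $|y|^2/6$, for which $\mathcal H\phi$ is the identity and $\mathcal D\phi=1$. By continuity $\mathcal D\phi$ is the nonnegative square root on this set and on its closure.

(γ) For a $2\times2$ block $H_i$ one has $H_i+J^TH_i^TJ=(\operatorname{tr}H_i)\,\mathrm{Id}$. So $\mathcal H\phi$ is block diagonal with blocks $(\Delta\phi_i)\,\mathrm{Id}$.

(δ) Suppose first that $\phi$ and $\psi$ are smooth. On $\mathbf C^{2N}$ put

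$$\theta_\phi=\sum_{b,c}\frac{\partial(\phi\circ\Theta)}{\partial\bar z_c}J_{cb}\,dz_b,\qquad\omega_\phi=\partial\theta_\phi=\frac18\sum_{a,b}\big((\mathcal H\phi)J\big)_{ab}\,dz_a\wedge dz_b.$$

Then $\omega_\phi^N=c_N\,\mathcal D\phi\;dz_1\wedge\dots\wedge dz_{2N}$ with a constant $c_N\ne0$. Since $\partial\omega_\phi=\partial\omega_\psi=0$,

$$\omega_\psi^N-\omega_\phi^N=\partial\Big(\theta_{\psi-\phi}\wedge\sum_{j=0}^{N-1}\omega_\psi^j\wedge\omega_\phi^{N-1-j}\Big).$$

Thus $\mathcal D\psi-\mathcal D\phi$ is a linear combination of first derivatives of compactly supported functions on $Y$, and its integral vanishes. In the general case we mollify. The second derivatives then converge almost everywhere and are bounded on compact sets. ■

LEMMA 2. – Let $h_1,\dots,h_j$ be smooth q-psh functions with bounded first and second derivatives, each nonnegative outside a compact set. Then there is a q-psh function $\phi\in C^{1,1}(Y)$, tending to $0$ at infinity, such that

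$$\phi\le\min(0,h_1,\dots,h_j),\qquad\int_Y\mathcal D\phi\le\sum_{i=1}^j\int_Y\mathcal Dh_i.$$

PROOF. – Put $h_0=0$ and $h=\min_{i\ge0}h_i$. Let $\phi$ be the supremum of all q-psh minorants of $h$. The function $\max_i\big(-(1+|y_i|^2)^{-1/2}\big)$ is negative, is q-psh by Lemma 1(γ), and tends to $0$ at infinity. Since $h$ has compact support, a large multiple of this function is a minorant. So $\phi$ is finite and tends to $0$ at infinity.

There is a constant $c$ such that, for all $y,a\in Y$,

$$h(y+a)\le h(y)+c|a|,\qquad\tfrac12\big(h(y+a)+h(y-a)\big)\le h(y)+c|a|^2.$$

By the first inequality, $\psi(\cdot+a)-c|a|$ is a q-psh minorant whenever $\psi$ is one. Hence $\phi$ is Lipschitz. It inherits the mean value inequalities, so it is q-psh. The second inequality now shows that

$$\tfrac12\big(\phi(\cdot+a)+\phi(\cdot-a)\big)-c|a|^2$$

is a q-psh minorant, and so is at most $\phi$. Thus $D^2\phi$ is bounded above in the sense of distributions. As $\Delta\phi\ge0$, it is bounded, and $\phi\in C^{1,1}$.

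Let $y^0$ be a point where $\nabla\phi$ is differentiable; almost every point is of this kind. If $\phi(y^0)=h_i(y^0)$ for some $i\ge0$, then $h_i-\phi$ has a minimum at $y^0$. Lemma 1(β) gives $\mathcal D\phi(y^0)\le\mathcal Dh_i(y^0)$.

Suppose instead that $\phi(y^0)<h(y^0)$. We claim that $\mathcal D\phi(y^0)=0$. Otherwise $\mathcal H\phi(y^0)>0$. Let $T$ be the second order Taylor polynomial of $\phi$ at $y^0$. For small $\varepsilon>0$ the polynomial

$$T_1(y)=T(y)-\varepsilon|y-y^0|^2+\varepsilon\tau^2/2$$

is q-psh. For small $\tau>0$ we have $T_1<h$ on the ball $|y-y^0|\le\tau$ and $T_1<\phi$ on its boundary. Replacing $\phi$ by $\max(\phi,T_1)$ in this ball gives a q-psh minorant which exceeds $\phi$ at $y^0$, a contradiction.

Therefore $\mathcal D\phi\le\sum_i\mathcal Dh_i$ almost everywhere. ■

LEMMA 3. – Let $\phi\in C^{1,1}(Y)$ be q-psh and tend to $0$ at infinity. Let $\psi\le-2$ be smooth and q-psh. Then

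$$\int_{\{\psi-\phi>1\}}\mathcal D\psi\le\int_Y\mathcal D\phi.$$

PROOF. – Choose a smooth convex function $\chi$ with $\chi(t)=0$ for $t\le-1$ and $\chi(t)=t$ for $t\ge1$. The function $\tilde\phi=\phi+\chi(\psi-\phi)$ equals $\phi$ outside a compact set, and equals $\psi$ on the open set $\{\psi-\phi>1\}$. Almost everywhere

$$D^2\tilde\phi=(1-\chi')D^2\phi+\chi'D^2\psi+\chi''\,\nabla(\psi-\phi)\otimes\nabla(\psi-\phi),$$

with $0\le\chi'\le1$ and $\chi''\ge0$. So $\mathcal H\tilde\phi\ge0$ and $\mathcal D\tilde\phi\ge0$. The assertion follows from Lemma 1(δ), applied to $\phi$ and $\tilde\phi$. ■

We shall apply these lemmas to smoothed Newtonian potentials of segments. For $0<\eta\le a$ and $\xi\in\mathbf R^3$ put

$$P_a(\xi)=-\int_{-a}^a\frac{d\sigma}{(|\xi-\sigma e|^2+\eta^2)^{1/2}},\qquad\text{so that}\qquad\Delta P_a(\xi)=\int_{-a}^a\frac{3\eta^2\,d\sigma}{(|\xi-\sigma e|^2+\eta^2)^{5/2}}.$$

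The function $P_a$ is negative, smooth and subharmonic, its derivatives are bounded, and $\int_{\mathbf R^3}\Delta P_a=8\pi a$. Moreover

$$P_a\ge-2\log(a/\eta)-2\ \text{ everywhere},\qquad P_a(\xi)\ge-2\ \text{ if }|\xi|\ge2a,\tag{4}$$

$$P_a(\xi)\le-2\log(a/\eta)+1,\quad\Delta P_a(\xi)\ge\frac1{3\eta^2}\qquad\text{if }|\xi'|\le\frac a2,\ |\xi''|\le\eta.\tag{5}$$

Indeed $-P_a\le2\operatorname{arsinh}(a/\eta)$ everywhere, and the integrand defining $-P_a$ is at most $1/a$ when $|\xi|\ge2a$. In the region of (5) we have $-P_a\ge2\operatorname{arsinh}\big(a/(2\sqrt2\,\eta)\big)$, and the bound for $\Delta P_a$ comes from integrating over $|\sigma-\xi'|\le\eta/2$ only.

PROPOSITION 1. – Let $R\ge1$, $\mu\ge1$ and $\log(1/\rho)>60+2N+2\log(2R)$. Let $E\subset\mathbf R^N$ be a finite union of closed cubes of the grid of mesh $\delta=\rho^\mu$. Let $A\subset[-R,R]^N$ be measurable. Assume that for every $w\in A$ there is $v\in[-1,1]^N$ such that

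$$w+sv\in E\qquad\text{for }\rho^2/2\le s\le2\rho.$$

Then

$$\operatorname{meas}A\le(10^4N\mu)^N\operatorname{meas}E.$$

PROOF. – Put $\Lambda=\log(1/\delta)=\mu\log(1/\rho)$, and take $\eta=\delta^2$ in the definition of $P_a$. For $T\subset\mathbf R^N$ and $\tau>0$ write

$$T_\tau=\{y\in Y:\ y'\in T,\ |y_i''|\le\tau\text{ for all }i\}.$$

*Step 1: a potential of small mass which is deep over $E$.* For each cube $Q$ of $E$, with centre $(c_1,\dots,c_N)$, put

$$h_Q(y)=\sum_{i=1}^NP_\delta(y_i-c_ie)+(2N-1)\Lambda.$$

Note that $\log(\delta/\eta)=\Lambda$. If $|y_i-c_ie|\ge2\delta$ for some $i$, then (4) gives $h_Q(y)\ge\Lambda-2N\ge0$. On $Q_\eta$, (5) gives $h_Q\le N-\Lambda\le-\Lambda/2$. By Lemma 1(γ), $h_Q$ is q-psh and $\int\mathcal Dh_Q=(8\pi\delta)^N$. Lemma 2 yields a q-psh function $\phi\in C^{1,1}$, tending to $0$ at infinity, with

$$\phi\le0,\qquad\phi\le-\Lambda/2\ \text{ on }E_\eta,\qquad\int_Y\mathcal D\phi\le(8\pi)^N\operatorname{meas}E.\tag{6}$$

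*Step 2: the potential is also deep over $A$.* Let $y\in A_{\eta/2}$, and let $v$ be the vector attached to $w=y'$. By Lemma 1(α),

$$V(\xi)=\phi(y_1+v_1\xi,\dots,y_N+v_N\xi)$$

is subharmonic and nonpositive on $\mathbf R^3$. Let $\Gamma$ be the closed $\eta/2$-neighbourhood of the segment $\{\sigma e:\rho^2\le\sigma\le\rho\}$. For $\xi\in\Gamma$ we have $\rho^2/2\le\xi'\le2\rho$ and $|y_i''+v_i\xi''|\le\eta$. Hence $V\le-\Lambda/2$ on $\Gamma$, by (6).

The function

$$W(\xi)=\int_{\rho^2}^{\rho}\frac{d\sigma}{|\xi-\sigma e|}$$

is harmonic outside $\Gamma$ and tends to $0$ at infinity. On $\partial\Gamma$ we have $|\xi-\sigma e|\ge\max(\eta/2,|\xi'-\sigma|)$, and so

$$W\le2+2\log(2/\eta)\le5\Lambda.$$

Thus $V+W/10\le0$ on $\partial\Gamma$. By the maximum principle the same holds outside $\Gamma$. At $\xi=0$ we have $W(0)=\log(1/\rho)=\Lambda/\mu$. Therefore

$$\phi\le-\frac{\Lambda}{10\mu}\qquad\text{on }A_{\eta/2}.\tag{7}$$

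*Step 3: comparison.* Put $\kappa=(100N\mu)^{-1}$ and

$$\psi(y)=\kappa\sum_{i=1}^NP_{2R}(y_i)-2.$$

By (4) we have $P_{2R}\ge-5\Lambda$, so $\psi\ge-\Lambda/(20\mu)-2$. Since $\Lambda/\mu>60$, (7) gives $\psi-\phi>1$ on $A_{\eta/2}$. On this set $\mathcal D\psi\ge(\kappa/(3\eta^2))^N$, by (5) and Lemma 1(γ). The set has measure $(\pi\eta^2/4)^N\operatorname{meas}A$. Lemma 3 and (6) now give

$$(\pi\kappa/12)^N\operatorname{meas}A\le(8\pi)^N\operatorname{meas}E.$$

As $96/\kappa\le10^4N\mu$, the proof is complete. ■

REMARK 1. – The constant depends on $\delta$ and $\rho$ only through the ratio $\mu$ of their logarithms. A tube in $\mathbf R^3$ loses a factor $\log(1/\delta)$ in capacity, but the segment crosses about $\log(1/\rho)$ dyadic scales, and each contributes equally to $W(0)$. This is the classical computation by which a polynomial cusp in $\mathbf R^3$ satisfies Wiener's criterion, while Lebesgue's exponential spine does not. The choice of the kernel $1/|\xi|$ was suggested to us by Arsovski's $p$-adic argument [3].

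DEFINITION. – Let $G\subset\mathbf R^k$ be open. A point $w$ is a *cusp point* of $G$ if there are a polynomial curve $\gamma$ with $\gamma(0)=w$ and an integer $d\ge1$ such that $B(\gamma(s),s^d)\subset G$ for all small $s>0$.

THEOREM 1. – For every open set $G\subset\mathbf R^k$, the cusp points of $G$ which do not belong to $G$ form a null set.

PROOF. – Let $A_d$ be the set of $w\notin G$ for which $\gamma$ can be chosen of degree at most $d$, with all coefficients of norm at most $d$, and with $B(\gamma(s),s^d)\subset G$ for $0<s\le1/d$. These conditions are closed in the coefficients of $\gamma$, so $A_d$ is compact. The set in the statement is $\bigcup_dA_d$. Fix $d$. The curves attached to points of $A_d$ satisfy

$$\operatorname{dist}(\gamma(s),A_d)\ge s^d\qquad\text{for }0<s\le1/d.\tag{8}$$

We turn them into lines by the lifting of Nadjimzadah [15]. Let $N=1+kd$. For $X=(t,X_0,\dots,X_{d-1})\in\mathbf R\times(\mathbf R^k)^d$ put $\Pi(X)=\sum_jt^jX_j$, and let

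$$A=\{X:\ t\in[0,1],\ X_1,\dots,X_{d-1}\in[0,1]^k,\ \Pi(X)\in A_d\}.$$

This set is compact. Integrating first in $X_0$, we find $\operatorname{meas}A=\operatorname{meas}A_d$.

Let $X\in A$, and let $\gamma$ be a curve attached to $\Pi(X)$. The polynomial $\tau\mapsto\gamma(\tau-t)-\sum_j\tau^jX_j$ has degree at most $d$ and vanishes at $\tau=t$. So it equals $(\tau-t)\sum_{j<d}\tau^jV_j$ for some $V_j\in\mathbf R^k$. The vector $V=(1,V_0,\dots,V_{d-1})$ then satisfies

$$\Pi(X+sV)=\gamma(s)\qquad\text{for all }s.$$

Also $|V|\le c_1$, with $c_1\ge1$ depending only on $k$ and $d$. Put $v(X)=V/c_1$. Since $\Pi$ is Lipschitz on bounded sets and $\Pi(A)\subset A_d$, (8) gives a constant $c_2>0$, independent of $X$, with

$$c_2s^d\le\operatorname{dist}(X+sv(X),A)\le s\qquad\text{for }0<s\le1/d.$$

Take $\mu=2d+1$. Let $E(\rho)$ be the union of the grid cubes of mesh $\rho^\mu$ which contain a point $X+sv(X)$ with $X\in A$ and $\rho^2/2\le s\le2\rho$. For small $\rho$ the diameter of these cubes is less than $c_2(\rho^2/2)^d$. Hence

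$$E(\rho)\subset\{X:\ 0<\operatorname{dist}(X,A)\le3\rho\}.$$

The measure of the right-hand side tends to $0$ with $\rho$. The constant in Proposition 1 does not depend on $\rho$, so $\operatorname{meas}A=0$. ■

REMARK 2. – In particular, the uniformly polynomially cuspidal sets of Pawłucki and Pleśniak [20] have boundaries of measure zero. Some lower bound on the width of the cusps is necessary. By Nikodym's example [16], there are compact plane sets of positive measure each of whose points is the end of a segment lying otherwise in the complement.

## 3. – Regularly attained values of analytic maps.

Let $K$ be a convex subset of a real vector space, with no topology, and let $F:K\to\mathbf R^k$. Put $\Sigma_j=\{\lambda\in\mathbf R^j:\lambda_i\ge0,\ \sum_i\lambda_i\le1\}$. A *$j$-section* of $F$, with vertices $z_0,\dots,z_j\in K$, is the map

$$\varphi(\lambda)=F\Big(z_0+\sum_{i=1}^j\lambda_i(z_i-z_0)\Big),\qquad\lambda\in\Sigma_j.$$

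DEFINITION. – The map $F$ is *analytic on simplices* if every section extends real analytically to a neighbourhood of its simplex. A value $w$ is *regularly attained* if $w=\varphi(\lambda)$ for some $k$-section $\varphi$ and some interior point $\lambda$ of $\Sigma_k$ with $\det D\varphi(\lambda)\ne0$.

THEOREM 2. – If $F:K\to\mathbf R^k$ is analytic on simplices, then the values in $F(K)$ which are not regularly attained form a null set.

PROOF. – The set $G$ of regularly attained values is open, by the inverse function theorem. Let $j\le k$ be the largest rank of the derivative of a section at an interior point of its simplex. If $j=0$, then $F$ is constant and there is nothing to prove.

Let $j\ge1$. Restricting a section of rank $j$ to a suitable small simplex, we obtain an affine map $y:\Sigma_j\to K$ and an interior point $\lambda^0$ at which $F\circ y$ has rank $j$. We keep $y$ and $\lambda^0$ fixed. For any $z\in K$ the map

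$$\Phi(s,\lambda)=F\big((1-s)z+s\,y(\lambda)\big)$$

is a $(j+1)$-section composed with a polynomial map. So it extends analytically to a neighbourhood of $[0,1]\times\Sigma_j$. Note that $\Phi(0,\lambda)=F(z)$.

*The case $j=k$.* The analytic function $s\mapsto\det D_\lambda\Phi(s,\lambda^0)$ is nonzero at $s=1$, so it has finite order $h\ge0$ at $s=0$. Thus for small $s>0$ the least singular value of $D_\lambda\Phi(s,\lambda^0)$ is at least $c_1s^h$, with $c_1>0$. The second derivatives of $\Phi$ are bounded. Hence there is $c_2>0$ such that the ball $|\lambda-\lambda^0|\le c_2s^h$ is interior to $\Sigma_k$ and, on this ball,

$$|D_\lambda\Phi(s,\lambda)-D_\lambda\Phi(s,\lambda^0)|\le c_1s^h/2$$

in operator norm. So $D_\lambda\Phi(s,\cdot)$ is invertible there. By the contraction principle the image of the ball contains $B\big(\Phi(s,\lambda^0),c_1c_2s^{2h}/2\big)$. Since $\Phi(s,\cdot)$ is itself a $k$-section, this last ball lies in $G$.

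Let $\gamma$ be the Taylor polynomial of degree $2h$ of $\Phi(\cdot,\lambda^0)$ at $0$. Then $\gamma(0)=F(z)$, and $B(\gamma(s),s^{2h+1})\subset G$ for small $s>0$. So every point of $F(K)$ is a cusp point of $G$, and Theorem 1 applies.

*The case $j<k$.* We show that $F(K)$ itself is null. For small $\varepsilon$ the set

$$\mathcal M=\{F(y(\lambda)):|\lambda-\lambda^0|<\varepsilon\}$$

is a real analytic submanifold of positive codimension, and it does not depend on $z$. Locally it lies in the zero set of a nonzero holomorphic function, so it is locally pluripolar in $\mathbf C^k$. By Josefson's theorem [10], every locally pluripolar set lies in $\{\Psi=-\infty\}$ for some plurisubharmonic $\Psi\not\equiv-\infty$ on $\mathbf C^k$. Fix such a $\Psi$ for $\mathcal M$.

Let $z\in K$. The rank of $D\Phi$ is at most $j$ in the interior of $[0,1]\times\Sigma_j$. By analyticity this also holds near $(1,\lambda^0)$, where $D_\lambda\Phi$ has rank $j$. By the constant rank theorem, the fibres of $\Phi$ near that point are curves transversal to $\{s=1\}$. Hence $\Phi(s,\lambda^0)\in\mathcal M$ for $s$ near $1$.

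On a connected complex neighbourhood of $[0,1]$, the function $s\mapsto\Psi(\Phi(s,\lambda^0))$ is either subharmonic or identically $-\infty$. It equals $-\infty$ on a real interval, so the second alternative holds. Taking $s=0$ gives $\Psi(F(z))=-\infty$.

Finally, $\{\Psi=-\infty\}\cap\mathbf R^k$ has measure zero. For $k=1$ this holds because polar sets have zero length, and the general case follows by induction from Fubini's theorem. ■

COROLLARY 1. – Let $K$ be a convex subset of a separable Banach space, and let $F:K\to\mathbf R^k$ be continuous and analytic on simplices. Then the following hold for all $w$ outside a null set.

(i) For every dense convex subset $K_0$ of $K$, the set $K_0\cap F^{-1}(w)$ is dense in $F^{-1}(w)$.

(ii) If $K$ is open and $F$ is real analytic, the points where $DF$ is onto are dense in $F^{-1}(w)$.

PROOF. – Apply Theorem 2 to each member $O$ of a countable base of convex, relatively open subsets of $K$, and discard the union of the resulting null sets. If $O$ meets $F^{-1}(w)$, then $w=\varphi(\lambda^0)$ and $\det D\varphi(\lambda^0)\ne0$ for a $k$-section $\varphi$ with vertices in $O$. This proves (ii).

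On a small ball around $\lambda^0$, the degree of $\varphi$ at $w$ is $\pm1$. Moving the vertices slightly into $K_0\cap O$ changes $\varphi$ uniformly little, and so preserves this degree. Hence $w\in F(K_0\cap O)$, which proves (i). ■

## 4. – Solution of the approximation problem (AP) for almost every boundary value.

Throughout this section we assume $(g_1)$-$(g_3)$. Since $g$ is only continuous in $u$, we apply Theorem 2 to mixtures of controls.

A *mixture* is a finitely supported probability measure $\nu=\sum_i\mu_i[a_i,u_i]$ on $\mathbf R^n\times U_M$. Here $[a,u]$ is the unit mass at $(a,u)$, which we identify with the point itself. Put

$$a_\nu=\sum_i\mu_ia_i,\qquad g_\nu(t,x)=(f_\nu,L_\nu)(t,x)=\sum_i\mu_i\,g(t,x,u_i(t)).$$

By $(g_2)$ and $(g_3)$, the problem $\dot x=f_\nu(t,x)$, $x(0)=a_\nu$, has a unique solution $x_\nu$ on $[0,1]$. Define

$$F(\nu)=\int_0^1L_\nu(t,x_\nu(t))\,dt+b\big(x_\nu(t_1),\dots,x_\nu(t_q)\big).$$

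Thus $F(a,u)=l(x,u)$, where $x$ solves (1) with $x(0)=a$.

LEMMA 4. – (α) The map $F$ is analytic on simplices in the convex set of mixtures.

(β) Suppose that $a_{\nu_j}\to a_\nu$ and

$$\sup_t\Big|\int_0^t(g_{\nu_j}-g_\nu)(s,x_\nu(s))\,ds\Big|\to0.\tag{9}$$

Then $x_{\nu_j}\to x_\nu$ uniformly and $F(\nu_j)\to F(\nu)$. In particular, for a fixed number of atoms, $x_\nu$ and $F(\nu)$ are jointly continuous in the $\mu_i$, $a_i$ and $u_i$.

PROOF. – (α) Fix the atoms. By $(g_3)$ and Cauchy's estimates, the map

$$(x,\mu)\mapsto x-\sum_i\mu_i\Big(a_i+\int_0^{\,\cdot}f(s,x(s),u_i(s))\,ds\Big)$$

is holomorphic near each real pair $(x_\nu,\mu)$, for $x\in C([0,1],\mathbf C^n)$ and complex weights. Its derivative in $x$ is the identity minus a Volterra operator, and so is invertible. By the implicit function theorem $x_\nu$ extends holomorphically in the weights, and then so does $F(\nu)$. Any simplex of mixtures involves finitely many atoms, with weights that depend affinely on the parameters. This proves (α).

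(β) By $(g_2)$ all the trajectories lie in one ball. On that ball, by $(g_3)$ and Cauchy's estimates, the Lipschitz constants of $g_{\nu_j}(t,\cdot)$ have integrals over $[0,1]$ bounded independently of $j$. Gronwall's inequality and (9) give $x_{\nu_j}\to x_\nu$. The same Lipschitz bound and (9) then give $F(\nu_j)\to F(\nu)$.

The last assertion follows because, for fixed continuous $x$, the operator $u\mapsto g(\cdot,x(\cdot),u(\cdot))$ is continuous from $U_M$ into $L^1$. ■

By a *box* we mean a set

$$O=\{(a,u)\in\mathbf R^n\times U_M:\ |a-a^0|<\varepsilon_0,\ \|u-u^0\|<\varepsilon_0\}.$$

The next lemma is a version with parameters of the classical chattering construction (see [21]).

LEMMA 5. – Let $(a_1,u_1),\dots,(a_h,u_h)$ lie in a box $O$, and put $\nu(\mu)=\sum_i\mu_i[a_i,u_i]$. For every Ritz sequence and every $\varepsilon>0$ there are an index $p$ and a continuous map $\zeta$, from the simplex of weights into $O\cap(\mathbf R^n\times U_p)$, such that

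$$|F(\zeta(\mu))-F(\nu(\mu))|<\varepsilon\qquad\text{for all }\mu.$$

PROOF. – We make three approximations, each with an arbitrarily small error which is uniform in $\mu$.

First, multiply the $u_i$ by a constant slightly smaller than $1$. By Lemma 4(β) we may thus assume that their $L^r$ norms are less than $M$.

Second, divide $[0,1]$ into $j$ equal intervals, and divide each of these into consecutive pieces of relative lengths $\mu_1,\dots,\mu_h$. Let $\chi^j_{i,\mu}$ be the characteristic function of the union of the $i$-th pieces. Put

$$u^j_\mu=\sum_i\chi^j_{i,\mu}u_i,\qquad\zeta^j(\mu)=\Big(\sum_i\mu_ia_i,\ u^j_\mu\Big).$$

For every $\beta\in L^1$,

$$\int_0^t(\chi^j_{i,\mu}-\mu_i)\,\beta\,ds\to0\qquad\text{as }j\to\infty,\text{ uniformly in }t\text{ and }\mu.\tag{10}$$

This is clear for continuous $\beta$, and follows in general by density. In particular

$$\|u^j_\mu-u^0\|^{\bar r}\to\sum_i\mu_i\|u_i-u^0\|^{\bar r},\qquad\|u^j_\mu\|^{\bar r}\to\sum_i\mu_i\|u_i\|^{\bar r},$$

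uniformly in $\mu$. If $r=\infty$, then also $|u^j_\mu|\le M$ almost everywhere. So for large $j$ we have $\zeta^j(\mu)\in O$ for all $\mu$.

If $\mu^j\to\mu$, then (10) and Lemma 4(β) give $F(\zeta^j(\mu^j))\to F(\nu(\mu))$. By compactness of the simplex, $F(\zeta^j(\mu))\to F(\nu(\mu))$ uniformly. Fix a large $j$.

Third, $\mu\mapsto u^j_\mu$ is continuous, so its range is compact. Cover the range by finitely many small balls with centres in $\bigcup_p(U_p\cap U_M)$. The centres lie in one convex set $U_p\cap U_M$. A partition of unity gives a continuous map into this set which is uniformly close to $u^j_\mu$. Since $O$ is relatively open and $F$ is continuous on it, this gives the required $\zeta$. ■

DEFINITION. – Let $\mathcal O$ be an open subset of $(C)^n\times U_M$. Problem (1)-(2) is *essentially solvable in $\mathcal O$ over $U_p$* if there are a closed ball $D\subset\mathbf R^k$ and a continuous family $(x_\lambda,u_\lambda)\in\mathcal O$, $\lambda\in D$, of solutions of (1) with $u_\lambda\in U_p$, such that $l(x_\lambda,u_\lambda)\ne w$ on $\partial D$ and

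$$\deg\big(\lambda\mapsto l(x_\lambda,u_\lambda),\ \operatorname{int}D,\ w\big)\ne0.$$

In this case $S_p(w')\cap\mathcal O\ne\emptyset$ for all $w'$ near $w$. Solvability also survives every uniformly small continuous perturbation of $l$.

THEOREM 3. – Assume $(g_1)$-$(g_3)$ and let $b$ be real analytic. There is a null set $Z\subset\mathbf R^k$, depending only on $f$, $l$, $r$ and $M$, such that the following hold for every $w\notin Z$ and every Ritz sequence.

(i) If an open set $\mathcal O\subset(C)^n\times U_M$ meets $S(w)$, then (1)-(2) is essentially solvable in $\mathcal O$ over $U_p$ for all large $p$.

(ii) In $(C)^n\times U_M$ one has $S(w)=\overline{\bigcup_pS_p(w)}$.

(iii) For every continuous cost $C:(C)^n\times U_M\to\mathbf R$, one has $\lim_pI_p(w)=I(w)$.

PROOF. – Choose a countable base of $\mathbf R^n\times U_M$ consisting of boxes. For each box $O$ in it, let $K_O$ be the convex set of mixtures with all their atoms in $O$. By Lemma 4(α) and Theorem 2, the values of $F|_{K_O}$ which are not regularly attained form a null set $Z_O$. Put $Z=\bigcup_OZ_O$.

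Let $w\notin Z$ and $(x,u)\in S(w)\cap\mathcal O$. By Lemma 4(β) there is a box $O$ in the base which contains $(x(0),u)$ and all of whose points generate pairs in $\mathcal O$. Since $w\in F(K_O)\setminus Z_O$, there are a $k$-section $\varphi$ of $F|_{K_O}$ and an interior point $\lambda^0$ with $\varphi(\lambda^0)=w$ and $\det D\varphi(\lambda^0)\ne0$. For a small closed ball $D$ around $\lambda^0$,

$$\varepsilon:=\operatorname{dist}(w,\varphi(\partial D))>0,\qquad\deg(\varphi,\operatorname{int}D,w)=\pm1.$$

We can write $\varphi(\lambda)=F(\nu(\mu(\lambda)))$, with finitely many fixed atoms in $O$ and affine weights $\mu(\lambda)$. Lemma 5 gives a continuous map $\lambda\mapsto\zeta(\mu(\lambda))$ into $O\cap(\mathbf R^n\times U_p)$ with

$$|F(\zeta(\mu(\lambda)))-\varphi(\lambda)|<\varepsilon\qquad\text{on }D.$$

The linear homotopy shows that $F\circ\zeta\circ\mu$ has degree $\pm1$ at $w$. As the spaces $U_p$ increase, this proves (i).

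By (i), $\bigcup_pS_p(w)$ is dense in $S(w)$, which is closed by Lemma 4(β). This proves (ii). Since the sets $S_p(w)$ increase, (iii) follows from (ii). ■

REMARK 3. – In the terminology of [17], part (i) shows that, at almost every $w$, $l$-controllability by controls in $U_M$ implies local $l$-controllability by finite dimensional controls. The stability obtained here is not literally that of [17, Remark 3], where the degree is computed in the initial state and the first $k-n$ basis coefficients. Our $k$-dimensional family depends on the solution and on its neighbourhood.

Now let $r=\infty$. Let $\mathcal R$ be the set of relaxed controls, that is, of measurable families $(\sigma_t)$ of probability measures on $B$. It carries the weak topology of the dual of $L^1([0,1],C(B))$. The set $\mathcal R$ is convex, compact and metrizable, and the ordinary controls are dense in it [21, Chapter IV].

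Consider a cost

$$C(x,u)=\int_0^1f_0(t,x(t),u(t))\,dt+b_0(x(0),x(1)).\tag{11}$$

Here $b_0$ is continuous, and $f_0$ is measurable in $t$, continuous in $(x,u)$, and bounded by an integrable function of $t$ on each bounded subset of $\mathbf R^n\times B$. The relaxed problem is obtained by integrating $f$, $L$ and $f_0$ against $\sigma_t(du)$. Let $I_{\rm rel}(w)$ be its infimum.

THEOREM 4. – Under the assumptions of Theorem 3, let $r=\infty$. There is a null set $Z'\subset\mathbf R^k$ such that, for every $w\notin Z'$, every Ritz sequence and every cost of the form (11),

$$\lim_pI_p(w)=I(w)=I_{\rm rel}(w).$$

PROOF. – Define $F$ on $\mathbf R^n\times\mathcal R$ by means of the averaged field $\int g(t,x,u)\,\sigma_t(du)$. The proof of Lemma 4 applies without change. Weak convergence implies (9), because the integrands are dominated by one integrable function. So $F$ is continuous and analytic on simplices. The trajectory and the relaxed cost are also continuous on $\mathbf R^n\times\mathcal R$.

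Take a countable base of convex, relatively open subsets $O$ of $\mathbf R^n\times\mathcal R$. Let $Z'$ be the union of the null sets given by Theorem 2 for the maps $F|_O$.

Let $w\notin Z'$, and let $O$ contain a relaxed solution of (1)-(2). As before, some $k$-section with vertices in $O$ has degree $\pm1$ at $w$ on a small ball. By density and continuity we can replace its vertices by nearby points of $O$ with ordinary controls, without changing the degree. The new simplex consists of mixtures, and it is a compact subset of $O$.

We now apply the three approximations in the proof of Lemma 5. Each can be made so close that it stays in $O$. For the second this follows from (10). For the first and third it follows because $L^1$ convergence in $U_M$ implies convergence in $\mathcal R$. The degree is again preserved, so $O$ contains a point $(a,u)$ with $u\in U_p\cap U_M$ and $F(a,u)=w$.

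Thus every relaxed solution is a limit of elements of $\bigcup_pS_p(w)$, and $\lim_pI_p(w)\le I_{\rm rel}(w)$. The inequalities $I_{\rm rel}\le I\le I_p$ complete the proof. ■

## 5. – Examples.

The first example shows that an exceptional set cannot be avoided. The second shows that Theorems 3 and 4 are not explained by normality for almost all $w$. The third applies Section 3 to an infinite dimensional state space.

EXAMPLE 1. – Let $n=m=1$, $r=\infty$, $M=1$ and $\dot x=u$. Put

$$l(x,u)=\Big(x(0),\ \int_0^1x(t)^2\,(x(t)-\sin t)^2\,dt\Big),\qquad C(x,u)=-x(1).$$

For $w=0$ the only solutions are $x\equiv0$ and $x(t)=\sin t$. With the piecewise linear basis used in [17], the control $\cos t$ belongs to no $U_p$. Hence $I_p(0)=0$ for every $p$, while $I(0)=-\sin1$. ■

EXAMPLE 2. – Keep the same dynamics and controls, with free initial state and $k=1$. The construction follows the mechanism of [11] and [13]. For $j\ge1$ let $\vartheta_j\ge0$ be tent functions with slopes $\pm1$, supported on disjoint subintervals of $[0,1]$ of lengths $2^{-j/4}/6$. Then $\int\vartheta_j^3\,dt=c\,2^{-j}$ for a constant $c>0$. Put $\vartheta=\sum_j\vartheta_j$ and

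$$l(x,u)=\int_0^1(3\vartheta x^2-2x^3)\,dt,\qquad C(x,u)=\int_0^1x^2(x-\vartheta)^2\,dt.$$

Every $w\in[0,c]$ can be written as $c\sum_j\epsilon_j2^{-j}$ with $\epsilon_j\in\{0,1\}$. The function $x=\sum_j\epsilon_j\vartheta_j$ is then a solution of cost zero.

It follows that every minimizer satisfies $x(\vartheta-x)\equiv0$. The first variation of $l$ in a direction $\xi$ is $6\int x(\vartheta-x)\,\xi\,dt$, so it vanishes at every minimizer. Thus all minimizers are abnormal for every $w\in[0,c]$. Theorems 3 and 4 nevertheless apply. ■

EXAMPLE 3. – Let $A_0$ generate a strongly continuous semigroup on a Hilbert space $\mathcal X$, and let $A_1$ be a bounded operator on $\mathcal X$. Consider the mild solutions of

$$\dot x=A_0x+u(t)A_1x,\qquad x(0)=x^0,\qquad|u(t)|\le1.$$

Let $b:\mathcal X\to\mathbf R^k$ be a continuous real polynomial map. For a Schrödinger equation, $b$ may list the populations of $k$ energy levels.

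The Dyson series shows that $F(u)=b(x(1))$ is real analytic on $L^1([0,1],\mathbf R)$. Apply Corollary 1 with $K=\{u:|u|\le1\text{ a.e.}\}$ and with $K_0$ the set of step functions in $K$. For almost every $w$, each control in $K$ which produces $b(x(1))=w$ is then an $L^1$ limit of step controls that obey the same bound and produce exactly the same value. ■
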